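# A Short Proof of Well-posedness and Large-noise Stability for Macroscopic Bounded Confidence Models with Radicals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the nonlinear Fokker–Planck (FP) equation for noisy bounded confidence dynamics with a fixed distribution of radical opinions, under the even 2-periodic boundary condition. We give short, self-contained proofs of the main theorems of Kolarijani, Proskurnikov and Mohajerin Esfahani on this equation. For continuous initial and radical densities and positive noise, we prove (i) existence and uniqueness of a positive classical solution, (ii) existence of a stationary state, with a bound on its distance from the uniform density at large noise, and (iii) exponential convergence above an explicit noise threshold, which is lower than the original one. Input-output stability at large noise follows. The main simplification is to solve the Duhamel equation at complex times. The solution is then smooth in time by construction, and two integrations in space make it classical. No approximating PDEs, weak solutions or higher-order Sobolev estimates are needed.

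## 1. Introduction

Bounded confidence models describe a population whose members listen only to opinions close to their own [2, 3]. When opinions are perturbed by noise and the population is large, the opinion density obeys a nonlocal FP equation, in which attraction creates clusters and diffusion dissolves them [4, 5]. Kolarijani, Proskurnikov and Mohajerin Esfahani [1] added a distribution of *radicals*, who influence the others but never change their minds; see [6] for a later numerical study. The main theoretical results of [1] are three theorems, on well-posedness, stationary behavior and stability, and a corollary on input-output stability. We reprove all four.

The longest argument in [1] concerns well-posedness. It follows Chazelle, Jiu, Li and Wang [7], as does [8, Theorem 2.2]. One solves a sequence of linear parabolic problems with mollified data, passes to a weak limit, and improves its regularity by Sobolev estimates in space and then in time. Harnack's inequality gives strict positivity. Regularization and compactness also underlie the treatment of bounded kernels on the line in [9].

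A more direct route starts from Duhamel's formula. The work closest to ours is that of Carrillo, Gómez-Castro, Yao and Zeng [10, Section 2], on $\mathbb R^n$ and without radicals. They construct a local solution by contraction in $L^1$ and continue it by conservation of mass. Most of their effort goes into regularity, which uses an iteration through $L^p$ and fractional Sobolev spaces, a fractional Young inequality and a product estimate. For a related system with smooth data, Cozzi and Radke [11] use induction on the Sobolev order.

Stationary states are obtained in [1], following [8, Theorem 2.3], from the theorems of Schauder and Rellich, after Lipschitz and Sobolev estimates for a nonlinear operator. Stability comes from the energy method of [7], combined with a bound on the stationary state that is exponential in the inverse noise variance. The same combination appears in [12, Proposition 2.14] for $C^2$ potentials.

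**Main Contributions.** For continuous initial and radical densities, we simplify these arguments as follows.

- (i) A single contraction, carried out for complex times, yields a solution that is smooth in time. Spatial regularity is then read off from one identity, (3.6), with no further estimate (Theorem 2.1).
- (ii) A stationary state is found by minimizing a continuous function on a compact set, without a fixed point theorem. Its distance from the uniform density at large noise follows from the vanishing of its flux (Theorem 2.2).
- (iii) The vanishing flux also replaces the exponential bound by a linear one. This lowers the noise threshold for stability and removes one of the two conditions for input-output stability (Theorem 2.3 and Corollary 2.4).

Several ingredients are borrowed. The Duhamel contraction and its continuation by mass are as in [10], and Lemma 3.2 is the energy argument of [7, 1]. Analyticity in time for semilinear parabolic equations is classical [13], as is the passage from regularity in time to regularity in space [14, Chapter 3]. The link between stationary states and the free energy is standard [8, Section 2.4], and the descent direction in Section 4.1 is that of entropic fictitious play [15]. Our contribution is to combine these ideas so that the technical parts of the earlier proofs become unnecessary.

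Section 2 states the model and the results. Section 3 proves well-posedness, and Section 4 treats stationary states and stability. Section 5 comments on the scope of the method. The proofs use no result of [1]–[15]; the textbook facts they need are collected in Appendix A.

**Notations.** Put $X=[0,1]$ and $\tilde X=[-1,1]$. Apart from convolution kernels, functions of $x$ are 2-periodic, and $\|\cdot\|_p$ is the norm of $L^p(\tilde X)$. For $k\in L^1(\mathbb R)$, we write $(k\star f)(x)=\int_{\mathbb R}k(y)f(x-y)\,dy$. The space of 2-periodic $C^j$ functions is $C^j_{per}$, and its even subspace is $C^j_{ep}$; the index $j=0$ is omitted. Finally, $\mathcal P_e$ is the set of even, 2-periodic, nonnegative functions with $\int_X\rho\,dx=1$. Thus $\|\rho\|_1=2$ for $\rho\in\mathcal P_e$.

## 2. Model Description and Main Theoretical Results

### 2.1. Macroscopic Model

Fix a confidence range $R>0$, a noise level $\sigma>0$ and a relative mass of radicals $M\ge0$. Set
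$$
w(x)=x\,\mathbf 1_{|x|\le R},\qquad D=\frac{\sigma^2}{2},\qquad a=2R(1+M).
$$
Given a radical density $\rho_r$ and an initial density $\rho_0$, the model of [1] is
$$
\rho_t=D\rho_{xx}+(\rho\,G_\rho)_x,\qquad G_\rho=w\star(\rho+M\rho_r),\qquad \rho(0)=\rho_0. \tag{2.1}
$$
A *classical solution* on $[0,T)$ is a real function that is continuous on $\mathbb R\times[0,T)$ and 2-periodic in $x$, has continuous derivatives $\rho_t,\rho_x,\rho_{xx}$ for $t>0$, and satisfies (2.1). Integrating the equation shows that its mass $\int_{\tilde X}\rho\,dx$ is constant. A *stationary state* is a function $\rho^s\in C^2_{ep}\cap\mathcal P_e$ such that
$$
D\rho^s_{xx}+(\rho^s G_{\rho^s})_x=0. \tag{2.2}
$$

### 2.2. Main Theoretical Results

The four statements below carry the same numbers as their counterparts in the arXiv version of [1].

**Theorem 2.1 (Well-posedness of dynamics).** *Let $\rho_0,\rho_r\in C_{ep}\cap\mathcal P_e$. Then (2.1) has exactly one classical solution on $[0,\infty)$. It belongs to $C^\infty((0,\infty);C^2_{ep})$, and $\rho(t)$ is a strictly positive element of $\mathcal P_e$ for every $t>0$.*

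The next result uses the constants of [1],
$$
\sigma_b^2=\frac{4R}{\pi}\Big(M+\frac{R}{\sqrt3}+2\Big),\qquad c_b=\frac{4R^2M}{\pi\sqrt3}.
$$

**Theorem 2.2 (Stationary behavior).** *Let $\rho_r\in C_{ep}\cap\mathcal P_e$.*

- ***Existence:*** *there is a strictly positive stationary state.*
- ***Estimate:*** *if $\eta>0$ and $\sigma^2>\sigma_b^2+\eta c_b$, then every stationary state satisfies $\|\rho^s-1\|_2\le\frac1\eta\|\rho_r\|_2$.*

**Theorem 2.3 (Stability).** *Let $\rho_0,\rho_r\in C_{ep}\cap\mathcal P_e$, and suppose that*
$$
\sigma^2>\sigma_*^2:=\frac{4R}{\pi}\Big(1+M+\frac32\sqrt R\Big).
$$
*Then the stationary state $\rho^s$ is unique, and the solution of (2.1) satisfies, for all $t\ge 0$,*
$$
\|\rho(t)-\rho^s\|_2\le e^{-\lambda t}\|\rho_0-\rho^s\|_2,\qquad \lambda=\frac{\pi^2(\sigma^4-\sigma_*^4)}{4\sigma^2}. \tag{2.3}
$$

The stability theorem of [1] requires $\sigma>\sigma_s$, where $\sigma_s>0$ solves
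$$
\sigma_s^2=\frac{4R(3+M)}{\pi}+\frac{4R^2}{\pi\sqrt3}\exp\Big(\frac{8R(1+M)}{\sigma_s^2}\Big).
$$
The exponential exceeds 1, and $\frac32\sqrt R\le1+\frac9{16}R<1+\frac R{\sqrt3}$. Hence
$$
\sigma_*<\sigma_b<\sigma_s. \tag{2.4}
$$
Theorems 2.2 and 2.3 and the triangle inequality therefore give the following.

**Corollary 2.4 (Input-output stability).** *Let $\rho_0,\rho_r\in C_{ep}\cap\mathcal P_e$, $\eta>0$ and $\sigma^2>\sigma_b^2+\eta c_b$. Then, with $\beta=\|\rho_0-\rho^s\|_2$ and $\lambda>0$ as in (2.3),*
$$
\|\rho(t)-1\|_2\le\beta e^{-\lambda t}+\frac1\eta\|\rho_r\|_2\qquad\text{for all }t\ge0.
$$

**Remark 2.5 (Connection to existing works).** These statements contain those of [1]. There it is assumed that $\rho_0\in H^3$ and $\rho_r\in H^2$, or $\rho_r\in H^1$ for the stationary problem, and all such functions are continuous. The regularity asserted there is $C^1((0,\infty);C^2_{ep})$. By (2.4), the noise conditions there imply ours. It is observed in [1, Remark 2.5] that $\sigma>\sigma_b$ suffices for stability when $M=0$; Theorem 2.3 shows this for every $M\ge0$.

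## 3. Well-posedness of Dynamics

From now on, $\rho_r\in C_{ep}\cap\mathcal P_e$ is fixed. We write $N(f)=fG_f$, so that
$$
N(f)-N(g)=(f-g)\,G_f+g\,\big(w\star(f-g)\big). \tag{3.1}
$$
Two lemmas serve both this section and the next.

**Lemma 3.1 (Estimates for the kernel).** *The map $f\mapsto w\star f$ is bounded from $C_{per}$ to $C^1_{per}$ and sends even functions to odd ones. For real or complex $f\in C_{per}$,*
$$
\|w\star f\|_\infty\le R\|f\|_1,\qquad \|w\star f\|_\infty\le R^{3/2}\|f\|_2,\qquad \|w\star f\|_2\le R^2\|f\|_2. \tag{3.2}
$$
*In particular, $\|G_\rho\|_\infty\le a$ for $\rho\in C_{ep}\cap\mathcal P_e$.*

*Proof.* The first sentence holds because $w$ is odd and
$$
(w\star f)'(x)=\int_{x-R}^{x+R}f(y)\,dy-Rf(x+R)-Rf(x-R).
$$
Next, $(w\star f)(x)=\int_{\tilde X}\tilde w(y)f(x-y)\,dy$, where $\tilde w(y)=\sum_{j\in\mathbb Z}w(y+2j)$ is odd. For $y\in[0,1]$, the numbers $y,\,y-2,\,y+2,\,y-4,\dots$ alternate in sign and have nondecreasing moduli, and $\tilde w(y)$ is the sum of those of modulus at most $R$. Such a sum is no larger in modulus than its last term, so $\|\tilde w\|_\infty\le R$.

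Also $\|\tilde w\|_1\le\|w\|_{L^1(\mathbb R)}=R^2$, and hence $\|\tilde w\|_2\le R^{3/2}$. The inequalities of Hölder and Young give (3.2). ∎

**Lemma 3.2 (Distance between solutions).** *Let $\rho$ and $\nu$ be classical solutions on $[0,T)$ with equal masses. Suppose that $\|G_{\rho(t)}\|_\infty+R^{3/2}\|\nu(t)\|_2\le A$ for all $t<T$. Then*
$$
\|\rho(t)-\nu(t)\|_2\le\exp\Big(\frac{A^2-\pi^2D^2}{2D}\,t\Big)\|\rho(0)-\nu(0)\|_2 .
$$

*Proof.* Put $\psi=\rho-\nu$ and $J=N(\rho)-N(\nu)$. Then $\psi_t=D\psi_{xx}+J_x$, and $\|J\|_2\le A\|\psi\|_2$ by (3.1) and (3.2). Since $\psi$ has mean zero, Wirtinger's inequality gives
$$
\frac{d}{dt}\|\psi\|_2^2=-2D\|\psi_x\|_2^2-2\int_{\tilde X}\psi_xJ\,dx\le-D\|\psi_x\|_2^2+\frac{\|J\|_2^2}{D}\le\frac{A^2-\pi^2D^2}{D}\|\psi\|_2^2 .
$$
Integrating this differential inequality proves the claim. ∎

**Proof of Theorem 2.1.**

*Local existence.* Let $E$ be the space of complex-valued functions in $C_{per}$, with the norm
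$$
\|f\|_*=\max\big\{\|f\|_1,\ \|f\|_\infty/\|\rho_0\|_\infty\big\}.
$$
This norm is equivalent to the supremum norm. It is scaled so that $\|\rho_0\|_*=2$, which will make the existence time independent of $\rho_0$. It satisfies
$$
\|fg\|_*\le\|f\|_*\|g\|_\infty,\qquad \|k\star f\|_*\le\|k\|_{L^1(\mathbb R)}\|f\|_*.
$$
By (3.1) and the first bound in (3.2), $N$ is Lipschitz on the ball $\|f\|_*\le6$, with constant $L=R(12+2M)$. Also $N(0)=0$. Define
$$
\tau=\frac{\pi D}{64L^2},\qquad S=\Big\{z\in\mathbb C:\ 0<|z|<\tau,\ |\arg z|<\frac\pi3\Big\}.
$$

The heat kernel $p_z(x)=(4\pi Dz)^{-1/2}e^{-x^2/(4Dz)}$ and its derivative $\partial_xp_z=-xp_z/(2Dz)$ are holomorphic in $z\in S$ with values in $L^1(\mathbb R)$. On $S$ we have $\operatorname{Re}(1/z)\ge1/(2|z|)$, so $|p_z|\le\sqrt2\,p_{2|z|}$. It follows that $\|p_z\|_{L^1(\mathbb R)}\le\sqrt2$ and $\|\partial_xp_z\|_{L^1(\mathbb R)}\le2(\pi D|z|)^{-1/2}$. Therefore
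$$
|z|\int_0^1\|\partial_xp_{(1-\theta)z}\|_{L^1(\mathbb R)}\,d\theta\le4\sqrt{\frac{|z|}{\pi D}}\le\frac1{2L}. \tag{3.3}
$$

Let $\mathcal B$ be the set of holomorphic maps $u:S\to E$ with $\sup_S\|u\|_*\le6$. It is complete under the uniform distance. For $u\in\mathcal B$, put
$$
(\Phi u)(z)=p_z\star\rho_0+\int_0^1z\,\partial_xp_{(1-\theta)z}\star N\big(u(\theta z)\big)\,d\theta. \tag{3.4}
$$
The integrand is holomorphic in $z$, because $N$ is a continuous quadratic polynomial on $E$. Its norm is at most a constant times $(1-\theta)^{-1/2}$, so $\Phi u$ is holomorphic. By (3.3), for $u,v\in\mathcal B$,
$$
\sup_S\|\Phi u\|_*\le2\sqrt2+3<6,\qquad \sup_S\|\Phi u-\Phi v\|_*\le\frac12\sup_S\|u-v\|_* .
$$
Thus the iterates $\Phi^j(0)$ converge to a fixed point in $\mathcal B$. At real times every iterate is real and even, since $N$ sends even functions to odd ones and $\partial_xp_t$ is odd.

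Let $\rho$ be the restriction of the fixed point to $(0,\tau)$, and set $\rho(0)=\rho_0$. As $t\downarrow0$, the first term of (3.4) tends uniformly to $\rho_0$, and the second is $O(\sqrt t)$ by (3.3). Since holomorphic maps are smooth, we obtain
$$
\rho\in C([0,\tau);C_{ep})\cap C^\infty((0,\tau);C_{ep}). \tag{3.5}
$$

*Regularity.* Let $r_n(t)$ and $q_n(t)$ be the Fourier coefficients of $\rho(t)$ and $N(\rho(t))$ with respect to $e^{i\pi nx}$. Substituting $s=\theta t$ in (3.4) gives
$$
r_n(t)=e^{-D\pi^2n^2t}r_n(0)+i\pi n\int_0^te^{-D\pi^2n^2(t-s)}q_n(s)\,ds .
$$
Hence $\rho(t)$ has mean $r_0(t)=1$, and $r_n'=D(i\pi n)^2r_n+i\pi n\,q_n$.

Let $\mathcal I$ be the operator that subtracts the mean of a function and then takes the primitive of mean zero. It is bounded from $C^j_{per}$ to $C^{j+1}_{per}$, and it divides the $n$th Fourier coefficient by $i\pi n$ for $n\ne0$. Comparing coefficients, we find
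$$
D(\rho-1)=\mathcal I^2\rho_t-\mathcal I N(\rho). \tag{3.6}
$$

Suppose that $\rho\in C^\infty((0,\tau);C^j_{per})$ with $j\in\{0,1\}$. Then $\rho_t$ lies in the same class. So does $N(\rho)$, because $N$ is a continuous quadratic polynomial on $C^j_{per}$ by Lemma 3.1. Now (3.6) shows that $\rho\in C^\infty((0,\tau);C^{j+1}_{per})$. Applying this twice, starting from (3.5), gives $\rho\in C^\infty((0,\tau);C^2_{ep})$. Differentiating (3.6) twice in $x$ gives (2.1).

*Positivity.* Suppose that $\rho(x_1,t_1)\le0$ with $0<t_1<\tau$. By Lemma 3.1, $G_\rho$ and $(G_\rho)_x$ are bounded and continuous on $\mathbb R\times[0,t_1]$. Choose a constant $K\ge(G_\rho)_x$ on this strip. Then $v=e^{-Kt}\rho$ solves
$$
v_t=Dv_{xx}+G_\rho v_x+\big((G_\rho)_x-K\big)v .
$$
Since $v(\cdot,0)\ge0\ge v(x_1,t_1)$, the minimum of $v$ over the strip is nonpositive and is attained at some time $t_0>0$. By the strong maximum principle, $v(\cdot,t_0)$ is a nonpositive constant. This is impossible, because $\rho(t_0)$ has mean 1. Thus $\rho(t)>0$ and $\rho(t)\in\mathcal P_e$ for $0<t<\tau$.

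*Uniqueness and continuation.* Classical solutions are bounded on compact time intervals. Lemma 3.2 therefore shows that two of them with the same initial value coincide.

The time $\tau$ depends only on $\sigma$, $R$ and $M$, and $\rho(\tau/2)$ again lies in $C_{ep}\cap\mathcal P_e$. We may thus repeat the construction at the times $\tau/2,\ \tau,\ 3\tau/2,\dots$, each time on an interval of length $\tau$. By uniqueness, the pieces agree where they overlap. Every $t>0$ is interior to one of these intervals, so the resulting global solution has all the stated properties. ∎

## 4. Stationary Behavior and Stability

### 4.1. Existence of a Stationary State

**Proof of Theorem 2.2 (Existence).** Let $\mathcal K$ be the set of all $\rho\in C_{ep}\cap\mathcal P_e$ such that
$$
\rho(x)\le e^{a|x-y|/D}\rho(y)\qquad\text{for all }x,y .
$$
This set is convex and uniformly closed, and it contains the constant 1. Each member takes the value 1 somewhere in $X$. Hence it is positive, $\log\rho$ is $(a/D)$-Lipschitz, and $|\log\rho|\le a/D$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact.

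The even function $W(x)=\frac12\min\{x^2-R^2,0\}$ is a compactly supported primitive of $w$. Thus $U_\rho=W\star(\rho+M\rho_r)$ satisfies $U_\rho'=G_\rho$, and $U_\rho\in C^2_{ep}$ by Lemma 3.1. The free energy
$$
F(\rho)=\int_{\tilde X}\Big(D\rho\log\rho+\frac12(\rho+M\rho_r)\,U_\rho\Big)dx
$$
is continuous on $\mathcal K$, so it has a minimizer $\rho\in\mathcal K$.

Put $\nu=Z^{-1}e^{-U_\rho/D}$, with $Z$ chosen so that $\int_X\nu\,dx=1$. Since $|U_\rho'|\le a$, we have $\nu\in\mathcal K$. Using minimality, the evenness of $W$ and $\int_{\tilde X}(\nu-\rho)\,dx=0$, we get
$$
\begin{aligned}
0\le\frac{d}{ds}\Big|_{s=0^+}F\big(\rho+s(\nu-\rho)\big)&=\int_{\tilde X}(D\log\rho+U_\rho)(\nu-\rho)\,dx\\
&=-D\int_{\tilde X}(\log\nu-\log\rho)(\nu-\rho)\,dx .
\end{aligned}
$$
The last integrand is positive wherever $\nu\ne\rho$, so $\rho=\nu$. Therefore $\rho$ is positive, belongs to $C^2_{ep}$, and satisfies $D\rho_x=-\rho G_\rho$. Differentiating gives (2.2). ∎

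### 4.2. Global Estimate for Stationary States

For any stationary state, the function $D\rho^s_x+\rho^sG_{\rho^s}$ is constant by (2.2). It is also odd, so
$$
D\rho^s_x=-\rho^sG_{\rho^s}. \tag{4.1}
$$

**Proof of Theorem 2.2 (Estimate).** Let $\psi=\rho^s-1$. Since $w\star1=0$, we have $G_{\rho^s}=w\star(\psi+M\rho_r)$. Wirtinger's inequality, (4.1) and Lemma 3.1 give
$$
\pi D\|\psi\|_2\le D\|\psi_x\|_2=\|\psi G_{\rho^s}+G_{\rho^s}\|_2\le(a+R^2)\|\psi\|_2+MR^2\|\rho_r\|_2 .
$$
Multiplied by $\pi/2$, the hypothesis reads
$$
\pi D>a+2R+\frac2{\sqrt3}R^2(1+\eta M).
$$
In particular, $\pi D-a-R^2>\eta MR^2$. Hence
$$
\|\psi\|_2\le\frac{MR^2}{\pi D-a-R^2}\|\rho_r\|_2\le\frac1\eta\|\rho_r\|_2 .\qquad ∎
$$

### 4.3. Stability of the Stationary State

**Proof of Theorem 2.3.** Put $A=a+3R^{3/2}=\pi\sigma_*^2/2$. The hypothesis says that $A<\pi D$, so $a/D<\pi$. Let $\rho^s$ be a stationary state, which exists by Theorem 2.2. It takes the value 1 somewhere in $X$, so (4.1) yields
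$$
\|\rho^s\|_\infty\le1+\int_X|\rho^s_x|\,dx\le1+\frac aD\int_X\rho^s\,dx<1+\pi .
$$
Consequently, $\|\rho^s\|_2^2\le\|\rho^s\|_\infty\|\rho^s\|_1<2(1+\pi)<9$.

Since $\rho(t)\in\mathcal P_e$, we also have $\|G_{\rho(t)}\|_\infty\le a$. Lemma 3.2 thus applies with $\nu=\rho^s$ and this $A$. It gives (2.3), because $(\pi^2D^2-A^2)/(2D)=\lambda$.

Finally, any other stationary state is a solution that is constant in time, so (2.3) forces it to equal $\rho^s$. ∎

## 5. Final Remarks

We have recovered the main theorems of [1] for continuous data and with a lower stability threshold. For example, when $R=M=0.1$, we have $\sigma_*^2\approx0.20$, while $\sigma_s^2\approx0.45$. The condition $\sigma>\sigma_*$ is only sufficient. We do not claim that it locates the order-disorder transition studied numerically in [1, 6].

The short regularity argument relies on two features of the model. The radical density does not depend on time, which allows complex times in (3.4). The opinion space is one-dimensional, which reduces elliptic regularity to taking primitives in (3.6).

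## Appendix A. Preliminaries

Besides Banach's fixed point theorem, the Arzelà–Ascoli theorem and Hölder's inequality, the proofs use the following standard facts.

1. **Young's inequality.** If $k\in L^1(\mathbb R)$, $f\in C_{per}$ and $1\le p\le\infty$, then $\|k\star f\|_p\le\|k\|_{L^1(\mathbb R)}\|f\|_p$.

2. **Wirtinger's inequality.** If $f\in C^1_{per}$ has mean zero, then $\pi\|f\|_2\le\|f'\|_2$. This is immediate from Parseval's identity.

3. **Holomorphic maps into a Banach space** [16, Chapter III]. Such maps are infinitely differentiable in norm, and their uniform limits are holomorphic. Suppose that $h(z,\theta)$ is continuous on $S\times(0,1)$, holomorphic in $z$, and bounded in norm by an integrable function of $\theta$. Then $\int_0^1h(z,\theta)\,d\theta$ is holomorphic, by the theorems of Fubini and Morera.

4. **Strong maximum principle** [17, Chapter 3]. Let $b$ and $c\le0$ be bounded and continuous on $\mathbb R\times[0,t_1]$. Let $v$ be continuous on this strip. Suppose that, for $t>0$, the derivatives $v_t,v_x,v_{xx}$ are continuous and $v_t=Dv_{xx}+bv_x+cv$. If $v$ attains a nonpositive minimum over the strip at a time $t_0>0$, then $v$ is constant on $\mathbb R\times[0,t_0]$.
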